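\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bA}{\mathbf{A}_m}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\beps}{\boldsymbol{\epsilon}}

\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{center}
{\Large \textbf{A short proof of the variance and prediction bounds in the spatial functional linear regression model}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} Bouka, Dabo-Niang and Nkiet bounded the variance and the prediction error of the smoothing spline estimator in a functional linear model with mixing spatial data. We give a short proof of both bounds. Its only outside ingredients, apart from elementary analysis and linear algebra, are the minimal property of natural splines and the covariance inequality for bounded random variables. The same argument removes a logarithm from the variance bound and gives, at a non-visited site, the rate known for a new curve independent of the sample.

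\section{Introduction}

\noindent Let a real random field $(Y_{\bi})$ depend on a field $(X_{\bi})$ of random curves according to
\begin{equation}\label{model}
Y_{\bi}=\beta_{0}+\int_0^1\beta(t)X_{\bi}(t)\,dt+\epsilon_{\bi},\qquad \bi\in\Z^{d},
\end{equation}
where the intercept $\beta_0$ and the slope $\beta$ are unknown, and the noise is centered with variance $\sigma_\epsilon^2$. Crambes, Kneip and Sarda \cite{CKS} analysed a smoothing spline estimator of $\beta$ under independent errors. For mixing fields observed at $n^d$ sites, Bouka, Dabo-Niang and Nkiet \cite{BDN} bounded its variance (their Theorem 1). They then showed that the squared prediction error at a non-visited site is $O_p(n^{-d/(2m+2q+2)})$ (their Theorem 2), where $m$ and $q$ measure the regularity of $\beta$ and of the curves.

Their proof expands the variance entry by entry. It takes from \cite{CKS} both a trace estimate and the passage from the discretized empirical error to the population error. The new site is then handled by an almost sure bound on the estimator and two nested eigenfunction expansions.

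We prove both theorems without using any estimate from \cite{BDN} or \cite{CKS}. The prediction bound takes three steps. The normal equation, tested against the estimation error, bounds at once the empirical norm and the roughness of that error. A weighted Cauchy--Schwarz inequality then replaces the empirical covariance by the true one. The same inequality, in another basis, replaces the true covariance by the conditional one at the new site. Discretization, centering and these two replacements each cost $O_p(n^{-d})$ times the roughness, which the penalty absorbs.

The individual tools are known. The variational form of the estimator, the form of the trace bound (Lemma \ref{trace}) and the first inequality in (\ref{tails}) are due to \cite{CKS}. We reprove the trace bound with Taylor's formula in place of the spline eigenvalue estimates of \cite{Ut}, and with the splitting of a product familiar from Ky Fan's singular value inequalities. Controlling correlated noise by the norm of its covariance matrix is classical. The regularized comparison of covariance operators comes from kernel ridge regression \cite{CDV}; see \cite{CY} for functional regression and \cite{SL} for mixing sequences. References to \cite{BDN} are to the 2019 preprint. We have not had access to its journal version \cite{BDN23}, which may contain the sharper rate, and we claim no priority for that rate.

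Section 2 recalls the estimator, Section 3 contains the assumptions and the theorems, and Section 4 gives the proofs.

\section{Smoothing spline estimation of the slope}

\noindent Put $N=n^d$, list the sites of $\{1,\dots,n\}^d$ as $\bi_1,\dots,\bi_N$, and write $X_i,Y_i,\epsilon_i$ for the variables at $\bi_i$. The curves are jointly measurable processes distributed as a generic curve $X$. They are observed at $t_j=j/p$, $1\le j\le p$, where $p\ge m\ge1$. Let $\bX$ be the $N\times p$ matrix $(X_i(t_j)-\overline X(t_j))$, and let $\mathbf Y=(Y_i-\overline Y)_i$ and $\beps=(\epsilon_i)_i$. The inner product and norm of $L^2([0,1])$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. On $\R^N$ we use $\langle y,z\rangle_N=y^Tz/N$ and its norm $\|\cdot\|_N$.

For $f$ in the Sobolev space $\mathcal H=W^{m,2}([0,1])$, put $\mathbf f=(f(t_j))_j$ and
\[
Tf=p^{-1}\bX\mathbf f,\qquad J(f)=p^{-1}|\mathbf P_m\mathbf f|^2+\|f^{(m)}\|^2 .
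\]
Here $|\cdot|$ is the Euclidean norm, and $\mathbf P_m$ is the orthogonal projection of $\R^p$ onto the discretized polynomials of degree less than $m$. Among the $f\in\mathcal H$ with $\mathbf f=\bw$, the natural spline interpolant $s_{\bw}$ of order $2m$ is the unique minimizer of $\|f^{(m)}\|$. The penalty matrix of \cite[Section 2]{CKS} is the positive definite matrix $\bA$ given by $\bw^T\bA\bw=pJ(s_{\bw})$. The estimators are
\begin{equation}\label{est}
\widehat{\boldsymbol\beta}=\frac1N\Big(\frac{\bX^T\bX}{Np}+\rho\bA\Big)^{-1}\bX^T\mathbf Y,\qquad
\widehat\beta=s_{\widehat{\boldsymbol\beta}},\qquad
\widehat\beta_0=\overline Y-\langle\widehat\beta,\overline X\rangle,
\end{equation}
with a smoothing parameter $\rho>0$.

Let $Ry$ be the spline obtained from (\ref{est}) when $\mathbf Y$ is replaced by $y\in\R^N$. By the minimal property just recalled, $Ry$ minimizes $\|y-Tf\|_N^2+\rho J(f)$ over all of $\mathcal H$. Put
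\[
Q(f)=\|Tf\|_N^2+\rho J(f),
\]
and write $Q(\cdot,\cdot)$ and $J(\cdot,\cdot)$ for the associated bilinear forms. The normal equation is
\begin{equation}\label{normal}
Q(Ry,f)=\langle y,Tf\rangle_N\qquad\text{for all } f\in\mathcal H .
\end{equation}
With $W=(Np)^{-1/2}\bX$ and $Z=W\bA^{-1/2}$, the hat matrix $S=TR$ satisfies, in the order of symmetric matrices,
\begin{equation}\label{hat}
S=Z(Z^TZ+\rho I)^{-1}Z^T,\qquad 0\le S\le I,\qquad S\le\rho^{-1}ZZ^T .
\end{equation}

\section{Assumptions and main results}

\subsection{Assumptions}

\noindent We keep the numbering of \cite{BDN}. Its Assumption 2, a H\"older condition in probability, is not needed. Let $\xi_i=X_i-\E X$. Let $\Gamma$ be the covariance operator of $X$, and let $(\zeta_j)$ be an orthonormal basis of eigenfunctions, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

\begin{assumption}\label{A1}
The slope $\beta$ belongs to $\mathcal H$.
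\end{assumption}
\addtocounter{assumption}{1}

\begin{assumption}\label{A3}
There are constants $C_2,q>0$ and, for each $r\ge1$, an $r$-dimensional space $\mathcal L_r$ of square integrable functions such that
\[
\E\Big(\inf_{f\in\mathcal L_r}\sup_t|X(t)-f(t)|^2\Big)\le C_2r^{-2q}.
\]
\end{assumption}

\begin{assumption}\label{A4}
There is a constant $C_3$ such that, for all $n,j,\ell$,
\[
\operatorname{Var}\Big(\frac1N\sum_{i=1}^N\langle\xi_i,\zeta_j\rangle\langle\xi_i,\zeta_\ell\rangle\Big)\le\frac{C_3\lambda_j\lambda_\ell}{N}.
\]
\end{assumption}

For $\sigma$-algebras $\mathcal U$ and $\mathcal V$, let $\alpha(\mathcal U,\mathcal V)$ be the supremum of $|\p(A\cap B)-\p(A)\p(B)|$ over $A\in\mathcal U$, $B\in\mathcal V$. Ibragimov's inequality \cite[Theorem A.5]{HH} states that bounded real variables $U$ and $V$, measurable for $\mathcal U$ and $\mathcal V$ respectively, satisfy
\begin{equation}\label{ibr}
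|\Cov(U,V)|\le4\,\alpha(\mathcal U,\mathcal V)\,\|U\|_\infty\|V\|_\infty .
\end{equation}
For a random field, $\alpha_{1,\infty}(x)$ is the supremum of $\alpha(\mathcal U,\mathcal V)$ when $\mathcal U$ is generated by one site and $\mathcal V$ by sites at Euclidean distance at least $x$ from it. Throughout, $\theta>d$ is fixed, and \emph{mixing} means $\alpha_{1,\infty}(x)=O(x^{-\theta})$.

\begin{assumption}\label{A5}
The noise is strictly stationary, mixing and independent of the curves, and $|\epsilon_{\bi}|\le M_1$ almost surely for a constant $M_1$.
\end{assumption}

\begin{assumption}\label{A6}
The field $(X_{\bi},Y_{\bi})$ is strictly stationary and mixing.
\end{assumption}

\begin{assumption}\label{A7}
$\|X\|\le M_2$ almost surely for a constant $M_2$.
\end{assumption}

\begin{assumption}\label{A8}
$\Cov(X_i(t),X_j(s))=g(|t-s|)\varPsi(|\bi_i-\bi_j|)$ for all $s,t\in[0,1]$. Here $g$ is positive, $\varPsi$ is nonnegative and decreasing, $\varPsi(0)=1$ and $\sum_{k\ge1}k^{d-1}\varPsi(k)<\infty$.
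\end{assumption}

\subsection{The results}

\noindent Errors are measured by $\|f\|_\Gamma^2=\langle\Gamma f,f\rangle$ and, for $\bw\in\R^p$, by $\|\bw\|_{\Gamma_{n,p}}=\|p^{-1}\bX\bw\|_N$. We write $\E_\epsilon$ for expectation given $X_1,\dots,X_N$. For $0<\rho\le1$, put
\[
a=2m+2q+1,\qquad r=\lfloor\rho^{-1/a}\rfloor,\qquad C_0=2^{a+1}m^{2m}.
\]
The restriction $\rho\le1$ only says that $r\ge1$, so that $r^{-2q}$ is defined. Let $\lambda_{x,1}\ge\dots\ge\lambda_{x,p}$ be the eigenvalues of $W^TW=\bX^T\bX/(Np)$.

\begin{thm}\label{T1}
Under Assumption \ref{A5}, $K=\sum_{\bi\in\Z^d}|\Cov(\epsilon_{\mathbf 0},\epsilon_{\bi})|$ is finite. If $\sum_{j>r}\lambda_{x,j}\le Cr^{-2q}$ with $C,q>0$, then
\[
\E_\epsilon\big(\|\widehat{\boldsymbol\beta}-\E_\epsilon\widehat{\boldsymbol\beta}\|^2_{\Gamma_{n,p}}\big)\le\frac K{n^d}\big(m+r(2+CC_0)\big).
\]
\end{thm}

\noindent Theorem 1 of \cite{BDN} has $\sigma_\epsilon^2+c\ln n$ in place of $K$. It follows with $c=K/\ln2$, since the left side vanishes for $n=1$.

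At a non-visited site $\bi_0$, with curve $X_0$, we compare
\[
\widehat Y_{\bi_0}=\widehat\beta_0+\langle\widehat\beta,X_0\rangle\qquad\text{with}\qquad Y^*_{\bi_0}=\beta_0+\langle\beta,X_0\rangle .
\]

\begin{assumption}\label{A9}
The distance from $\bi_0$ to the sampled sites is at least $\lfloor n^{2d/\theta}\rfloor$.
\end{assumption}

\noindent Theorem 2 of \cite{BDN} requires $p$ to be sufficiently large compared to $n^d$. To make this explicit, put
\[
\Delta_p=p^{-2}+\sup_{0\le h\le1/p}\big(g(0)-g(h)\big).
\]
Lemma \ref{disc} shows that $\Delta_p\to0$. Hence $\Delta_p\le n^{-d}$ for every $p$ beyond a threshold depending on $n$.

\begin{thm}\label{T2}
Let Assumptions \ref{A1} and \ref{A3}--\ref{A9} hold with $2q>1$. Suppose that $\rho\le1$, that $1/(n^d\rho)=O(1)$, and that $p$ is so large that $\Delta_p=O(n^{-d})$. Then
\[
\|\widehat\beta-\beta\|_\Gamma^2+\E\big((\widehat Y_{\bi_0}-Y^*_{\bi_0})^2\,\big|\,\widehat\beta_0,\widehat\beta\big)=O_p\big(\rho+n^{-d}\rho^{-1/a}\big).
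\]
In particular, for $\rho\sim n^{-d(2m+2q+1)/(2m+2q+2)}$,
\[
\E\big((\widehat Y_{\bi_0}-Y^*_{\bi_0})^2\,\big|\,\widehat\beta_0,\widehat\beta\big)=O_p\big(n^{-d(2m+2q+1)/(2m+2q+2)}\big).
\]
\end{thm}

\noindent This implies the bound $O_p(n^{-d/(2m+2q+2)})$ of \cite[Theorem 2]{BDN}. The hypothesis $\sum_j\lambda_j^{1/4}<\infty$ made there is not used. The remark at the end of Section 4 shows that the original rate can be reached with still less work.

\section*{Conclusion}

\noindent Spatial dependence enters the proofs only through four second moment bounds. They concern the noise, the sample mean, the sample covariance and the conditional covariance at the new site. None of them requires a moment of the estimator, because the covariance comparisons hold for all functions of $\mathcal H$ simultaneously. We keep the separation required by Assumption \ref{A9}, and do not treat sites next to the sample.

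\section{Proofs}

\noindent The letter $c$ denotes constants that do not depend on $n$, $p$, $\rho$, $\bi_0$ or the function $f$. The Frobenius norm is $\|\cdot\|_F$.

\subsection{A trace lemma}

\begin{lem}\label{trace}
$\tr S\le m+2r+C_0\,r^{2q+1}\sum_{j>r}\lambda_{x,j}$.
\end{lem}

\noindent\textit{Proof.} Let $k=\lceil r/m\rceil$. We first show that at most $mk$ eigenvalues of $\bA^{-1}$ exceed $2k^{-2m}$. This is trivial if $k>p$. Otherwise, cut $]0,1]$ into $k$ half-open intervals of length $1/k$, each containing at most $2p/k$ grid points. Require $s_{\bw}$ and its first $m-1$ derivatives to vanish at their left ends, which imposes $mk$ linear conditions on $\bw$. On each interval $E$, Taylor's formula gives $s_{\bw}^2\le k^{1-2m}\int_E(s_{\bw}^{(m)})^2$. Summing over the grid,
\[
|\bw|^2\le2pk^{-2m}\|s_{\bw}^{(m)}\|^2\le2k^{-2m}\,\bw^T\bA\bw,
\]
and the claim follows from the min-max principle.

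We can therefore write $\bA^{-1/2}=B_1+B_2$, with $B_1$ of rank at most $m+r$ and $\|B_2\|_{\rm op}^2\le2(m/r)^{2m}$. The singular value decomposition gives $W=W_1+W_2$, with $W_1$ of rank at most $r$ and $\|W_2\|_F^2=\sum_{j>r}\lambda_{x,j}$. Then $Z-W_2B_2=WB_1+W_1B_2$ has rank at most $m+2r$. If $\Pi$ is the orthogonal projection onto its range, (\ref{hat}) yields
\[
\tr S\le\tr\Pi+\rho^{-1}\|(I-\Pi)Z\|_F^2\le m+2r+\rho^{-1}\|W_2\|_F^2\|B_2\|_{\rm op}^2 .
\]
The lemma follows because $\rho^{-1}\le(2r)^a$.\hfill$\Box$

\subsection{Proof of Theorem \ref{T1}}

\noindent By (\ref{ibr}), $K\le\sigma_\epsilon^2+c\sum_{\bi\ne\mathbf 0}|\bi|^{-\theta}<\infty$. The covariance matrix $\Sigma$ of $\beps$ has absolute row sums at most $K$, so $\Sigma\le KI$. Since $0\le S\le I$ and the noise is independent of the curves,
\begin{equation}\label{noise}
\E_\epsilon\|S\beps\|_N^2\le\E_\epsilon\langle S\beps,\beps\rangle_N=\frac{\tr(S\Sigma)}N\le\frac KN\tr S .
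\end{equation}
As $\bX^T$ annihilates constant vectors, $p^{-1}\bX(\widehat{\boldsymbol\beta}-\E_\epsilon\widehat{\boldsymbol\beta})=S\beps$. Lemma \ref{trace} completes the proof.\hfill$\Box$

\subsection{Proof of Theorem \ref{T2}}

\subsubsection{A discretization lemma}

\noindent Let $Lf=(\langle f,\xi_i\rangle)_{1\le i\le N}$. This is the analogue of $Tf$ with exact integrals and the true mean.

\begin{lem}\label{disc}
{\rm(i)} For all $f\in\mathcal H$, $\|f\|_\infty^2+\|f'\|^2\le cJ(f)$.

\noindent{\rm(ii)} Under Assumptions \ref{A7} and \ref{A8}, $\Delta_p\to0$ and $\E\|\overline\xi\|^2\le c/N$. Moreover, there is a random variable $\eta$ with $\E\eta\le c(\Delta_p+1/N)$ such that
\[
\|Tf-Lf\|_N^2\le\eta J(f)\qquad\text{for all }f\in\mathcal H .
\]
\end{lem}

\subsubsection{Proofs}

\noindent\textbf{Proof of Lemma \ref{disc}.} (i) Write $f=v+w$, where $v$ is the Taylor polynomial of degree less than $m$ at $0$. Both $\|w\|_\infty$ and $\|w'\|$ are at most $\|f^{(m)}\|$. From $\mathbf v=\mathbf P_m\mathbf f-\mathbf P_m\bw$ we get $p^{-1}|\mathbf v|^2\le4J(f)$. On polynomials of degree less than $m$, the quadratic forms $p^{-1}|\mathbf v|^2$, $p\ge m$, are positive definite and converge to $\|v\|^2$. This space has finite dimension, so $\|v\|_\infty^2+\|v'\|^2\le cp^{-1}|\mathbf v|^2$ uniformly in $p$.

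(ii) We have $\|\xi_i\|\le2M_2$. By continuity of translations in $L^2$ and dominated convergence,
\[
2(1-h)\big(g(0)-g(h)\big)=\E\int_0^{1-h}\big(\xi_1(t+h)-\xi_1(t)\big)^2dt\longrightarrow0\qquad(h\to0).
\]
Thus $\Delta_p\to0$. Also, for every $t$, $\E\,\overline\xi(t)^2\le N^{-1}g(0)\sum_{\bi\in\Z^d}\varPsi(|\bi|)\le c/N$.

Let $f^\flat$ denote the step function equal to $f(t_j)$ on $]t_j-1/p,t_j]$. Then $(Tf)_i=\langle f^\flat,\xi_i^\flat-\overline\xi^{\,\flat}\rangle$, so
\[
(Tf-Lf)_i=\langle f^\flat,\xi_i^\flat-\xi_i-\overline\xi^{\,\flat}\rangle+\langle f^\flat-f,\xi_i\rangle .
\]
Since $\|f^\flat\|\le\|f\|_\infty$ and $\|f^\flat-f\|\le\|f'\|/p$, part (i) allows us to take
\[
\eta=c\Big(\frac1N\sum_{i=1}^N\|\xi_i^\flat-\xi_i\|^2+\|\overline\xi^{\,\flat}\|^2+p^{-2}\Big).
\]
Finally, $\E\|\xi_i^\flat-\xi_i\|^2\le2\Delta_p$ and $\E\|\overline\xi^{\,\flat}\|^2\le c/N$.\hfill$\Box$

\bigskip

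\noindent\textbf{Proof of Theorem \ref{T2}.} Put $u=\widehat\beta-\beta$, and note that $\eta=O_p(1/N)$. The eigenvalues of a covariance operator beyond the $k$-th sum to at most the mean squared distance to any subspace of dimension at most $k$. Apply this to the discretized sample and to the law of $X$, with the subspace $\mathcal L_k$. Assumption \ref{A3} gives, for all $k\ge1$,
\begin{equation}\label{tails}
\E\sum_{j>k}\lambda_{x,j}\le C_2k^{-2q},\qquad\sum_{j>k}\lambda_j\le C_2k^{-2q}.
\end{equation}

\medskip
\noindent\textit{Step 1: the normal equation.} The vector $\mathbf Y-L\beta-\beps$ is constant, hence orthogonal to $Tu$. Applying (\ref{normal}) to $y=\mathbf Y$ and to $y=\beps$, we obtain
\[
Q(u)=\langle\mathbf Y,Tu\rangle_N-Q(\beta,u)=Q(R\beps,u)+\langle L\beta-T\beta,Tu\rangle_N-\rho J(\beta,u),
\]
and also $Q(R\beps)=\langle S\beps,\beps\rangle_N$. The Cauchy--Schwarz inequality in each of the three terms gives
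\[
Q(u)^{1/2}\le\langle S\beps,\beps\rangle_N^{1/2}+(\eta^{1/2}+\rho^{1/2})J(\beta)^{1/2}.
\]
Here $J(\beta)\le\|\beta\|_\infty^2+\|\beta^{(m)}\|^2$. By Lemma \ref{trace} and (\ref{tails}), $\E\tr S\le c\rho^{-1/a}$. So (\ref{noise}) and $1/N=O(\rho)$ give
\begin{equation}\label{energy}
Q(u)=O_p\big(\rho+N^{-1}\E\tr S\big)=O_p\big(\rho+N^{-1}\rho^{-1/a}\big).
\end{equation}

\medskip
\noindent\textit{Step 2: from the sample to the population.} Let $D$ be a bounded operator on $L^2([0,1])$, $(e_j)$ an orthonormal basis and $(\omega_j)$ positive weights. The Cauchy--Schwarz inequality over pairs $(j,\ell)$ gives
\begin{equation}\label{cs}
|\langle Df,f\rangle|\le\nu\sum_j\omega_j\langle f,e_j\rangle^2,\qquad\text{where}\quad
\nu^2=\sum_{j,\ell}\frac{\langle De_j,e_\ell\rangle^2}{\omega_j\omega_\ell}.
\end{equation}
Take $D=N^{-1}\sum_{i=1}^N\xi_i\otimes\xi_i-\Gamma$, $e_j=\zeta_j$ and $\omega_j=\lambda_j+1/N$. Then (\ref{cs}) reads
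\[
\big|\|Lu\|_N^2-\|u\|_\Gamma^2\big|\le\nu\big(\|u\|_\Gamma^2+\|u\|^2/N\big).
\]
By Assumption \ref{A4}, and by (\ref{tails}) with $k=\lceil N^{1/(2q+1)}\rceil$,
\begin{equation}\label{nu}
\E\nu^2\le\frac{C_3}N\Big(\sum_j\frac{\lambda_j}{\lambda_j+1/N}\Big)^2\le\frac{C_3}N\big(k+C_2Nk^{-2q}\big)^2\longrightarrow0,
\end{equation}
because $2q>1$. Hence $\nu\le1/2$ with probability tending to one. On that event, by Lemma \ref{disc},
\begin{equation}\label{pop}
\|u\|_\Gamma^2\le2\|Lu\|_N^2+\|u\|^2/N\le4\|Tu\|_N^2+(4\eta+c/N)J(u).
\end{equation}

\medskip
\noindent\textit{Step 3: the non-visited site.} Let $\mathcal G=\sigma(\widehat\beta_0,\widehat\beta)$ and $\xi_0=X_0-\E X$. By Assumptions \ref{A6} and \ref{A9}, $\alpha(\sigma(X_0),\mathcal G)\le cN^{-2}$. We use (\ref{cs}) again, now with
\[
D=\E(\xi_0\otimes\xi_0\,|\,\mathcal G)-\Gamma,\qquad\omega_j=j^2,
\]
and the basis $e_1=1$, $e_j(t)=\sqrt2\cos((j-1)\pi t)$ for $j\ge2$. Integration by parts, Bessel's inequality for the sines and Lemma \ref{disc}(i) give
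\[
\sum_jj^2\langle u,e_j\rangle^2\le\|u\|^2+\|u'\|^2\le cJ(u).
\]
The variable $V=\langle\xi_0,e_j\rangle\langle\xi_0,e_\ell\rangle$ is bounded by $4M_2^2$, and $\langle De_j,e_\ell\rangle=\E(V|\mathcal G)-\E V$. By (\ref{ibr}), uniformly in $j$ and $\ell$,
\[
\E\langle De_j,e_\ell\rangle^2=\Cov\big(V,\E(V|\mathcal G)\big)\le cN^{-2}.
\]
Thus $\E\nu^2\le cN^{-2}$ for this choice. Since $u$ is $\mathcal G$-measurable,
\[
\E\big(\langle u,\xi_0\rangle^2\,|\,\mathcal G\big)=\|u\|_\Gamma^2+\langle Du,u\rangle\le\|u\|_\Gamma^2+O_p(1/N)J(u).
\]
Now $\widehat Y_{\bi_0}-Y^*_{\bi_0}=\langle u,\xi_0\rangle+b$, where
\[
b=\widehat\beta_0-\beta_0+\langle u,\E X\rangle=\overline\epsilon-\langle u,\overline\xi\rangle
\]
is $\mathcal G$-measurable. As $\E\,\overline\epsilon^{\,2}\le K/N$ and $\E\|\overline\xi\|^2\le c/N$, we obtain
\begin{equation}\label{site}
\E\big((\widehat Y_{\bi_0}-Y^*_{\bi_0})^2\,|\,\mathcal G\big)\le2\|u\|_\Gamma^2+O_p(1/N)\big(1+J(u)\big).
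\end{equation}
Because $1/N=O(\rho)$, the right sides of (\ref{pop}) and (\ref{site}) are $O_p(1)\,(\rho+Q(u))$. The theorem follows from (\ref{energy}).\hfill$\Box$

\bigskip

\noindent\textbf{Remark.} For Theorem 2 exactly as stated in \cite{BDN}, Lemma \ref{trace} and Assumption \ref{A3} can both be skipped. Lemma \ref{disc}(i) gives $\|\bA^{-1}\|_{\rm op}\le c$, so (\ref{hat}) alone yields
\[
\E\tr S\le c\rho^{-1}\E\|W\|_F^2\le c\,g(0)/\rho .
\]
The sum in (\ref{nu}) is at most $N^{1/4}\sum_j\lambda_j^{1/4}$, and this series is assumed to converge in \cite{BDN}. Steps 1--3 then give $O_p(\rho+1/(N\rho))$, which is $O_p(n^{-d/(2m+2q+2)})$ for the prescribed $\rho$.

\end{document}
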